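# The Principle of Optimality for Imprecise Markov Decision Processes: Exact Conditions for Uncertain Gains and for the Dirichlet Model

Claude

*Autonomous unpublished manuscript*

**Summary.** Troffaes proved a principle of optimality for finite decision processes whose dynamics depend on a parameter with a fixed imprecise prior. He assumed linear transition models, a vacuous prior, and positive lower transition probabilities. We weaken these conditions and allow the gains to depend on the parameter. With at least two states, controls and time steps, the new conditions are necessary and sufficient for the principle to hold for all such gains. For the same gains, we characterise when dynamic programming returns only optimal control laws; under a vacuous prior it always does. Finally, for gains that do not depend on the parameter, we prove a converse of Troffaes's theorem for Dirichlet learning and for a fixed unknown transition matrix. There, the principle holds for all horizons and all such gains exactly when the prior is vacuous, on continuous gambles, relative to a compact set of positive matrices.

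## 1 Introduction

Uncertainty about the transition probabilities of a Markov decision process has traditionally been handled by Bayesian learning [11], or by sets of transition probabilities [12, 7]. With a set of models, control laws are naturally only partially ordered, and dynamic programming needs a new justification. De Cooman and Troffaes [4] supplied one for deterministic systems with uncertain gain.

Troffaes [13] combined the two approaches. In his model, the dynamics depend on the observed history and on an act independent parameter, whose prior is a lower prevision that stays the same at all times. His main theorem gives three sufficient conditions for the principle of optimality: (i) the transition models are linear given the parameter, (ii) the prior is vacuous relative to some set, and (iii) every transition has positive lower probability. It does not say which other priors are allowed, even for the imprecise Dirichlet model, or what dynamic programming computes when a condition fails.

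Exact conditions are known for neighbouring problems. Huntley and Troffaes characterise the choice functions that admit backward induction on all deterministic systems [8] and on all act-state independent decision trees [9]; see also [10]. For maximality, they condition the model on the observations, in line with the known link between dynamic consistency and prior-by-prior updating [6]. Benyamine et al. [1, 2] apply a scalar law-invariant risk measure to the return under a random transition matrix that is drawn once. Under regularity assumptions, only the essential infimum and supremum yield Bellman equations, or uniformly optimal stationary policies, throughout their class of processes. These results concern other criteria, and do not decide whether a given model satisfies the principle of [13].

We address that question for one model at a time, keeping the preference order of [13]. When gains may depend on the parameter, we determine exactly when dynamic programming returns only optimal laws (Theorem 1), and when the principle of optimality holds (Theorem 2). The second result contains the theorem of [13]. A converse that uses only the parameter-free gains of [13] is harder, because such gains see neither the parameter nor the history. We prove one for Dirichlet and Markov dynamics, assuming the principle at all horizons (Theorem 3).

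Section 2 collects facts about lower previsions, and Sect. 3 describes the processes. Sections 4, 5 and 6 prove the three theorems in turn. Section 7 discusses their scope.

## 2 Lower Previsions and Known Gambles

A *gamble* is a bounded real function on a non-empty set $\Theta$, and $I_A$ denotes the indicator of $A$. A *linear prevision* is a positive linear functional $\mu$ on the gambles with $\mu(1)=1$. A *coherent lower prevision* $\underline P$ is the lower envelope of a non-empty set of linear previsions, and $\overline P(f)=-\underline P(-f)$. It is *vacuous* relative to $T\subseteq\Theta$ if $\underline P(f)=\inf_T f$.

The set $\mathcal M$ of all linear previsions $\mu\ge\underline P$ is convex and weak\*-compact, and $\underline P$ is the lower envelope of its extreme points [14, Sect. 3.6].

**Definition 1.** A linear prevision $\mu$ *knows* a gamble $f$ if $\mu(|f-\mu(f)|)=0$. It is *degenerate* if it knows every gamble.

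If $\mu$ knows $f$, then $\mu(fg)=\mu(f)\mu(g)$ for all gambles $g$, and $\mu$ knows every $f'$ with $\mu(|f-f'|)=0$. The known gambles form a uniformly closed linear space, so $\mu$ is degenerate as soon as it knows all indicators. Point evaluations are degenerate. A degenerate $\mu$ commutes with finite minima, because
$$\big|\min_j f_j-\min_j\mu(f_j)\big|\le\sum_j|f_j-\mu(f_j)|.$$

The next lemma is a form of the classical argument that extreme positive functionals are multiplicative; compare [3].

**Lemma 1.** *Let $0\le w\le1$ be a gamble such that $\underline P(f)>0$ implies both $\underline P(wf)\ge0$ and $\underline P((1-w)f)\ge0$. Then every extreme point $\mu$ of $\mathcal M$ knows $w$.*

*Proof.* Put $c=\mu(w)$. The cases $c=0$ and $c=1$ are immediate. Otherwise, define
$$\mu_1(f)=\frac{\mu(wf)}{c},\qquad \mu_0(f)=\frac{\mu((1-w)f)}{1-c}.$$
Applying the hypothesis to $f-\underline P(f)+\delta$ and letting $\delta\downarrow0$ shows that $\mu_0,\mu_1\in\mathcal M$. Since $\mu=c\mu_1+(1-c)\mu_0$ is extreme, $\mu_1=\mu$. Hence $\mu(w^2)=c^2$, and the Cauchy–Schwarz inequality gives $\mu(|w-c|)=0$. ∎

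## 3 Imprecise Decision Processes with Uncertain Gain

The state set $\mathcal X$ and the control set $\mathcal U$ are finite, each with at least two elements. A *history* is a sequence $h=x_0u_0x_1\dots u_{\ell-1}x_\ell$, of length $|h|=\ell$. The horizon is $N$, and the prior is a coherent lower prevision $\underline P$ on the gambles on $\Theta$.

For each $h$ with $|h|<N$, each control $u$ and each $\theta\in\Theta$, the next state is described by a coherent lower prevision $\underline Q_{hu}(\cdot|\theta)$ on $\mathcal X$. For a family $F=(F_y)_{y\in\mathcal X}$ of gambles on $\Theta$, we write $\underline Q_{hu}(F)$ for the gamble $\theta\mapsto\underline Q_{hu}(F_\cdot(\theta)|\theta)$, and similarly for $\overline Q_{hu}$. The lower and upper transition probabilities are the gambles
$$\underline w_{huy}=\underline Q_{hu}(I_{\{y\}}),\qquad \overline w_{huy}=\overline Q_{hu}(I_{\{y\}}).$$
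For each $\theta$, the value $\underline Q_{hu}(F)(\theta)$ is an expectation under a mass function lying between these bounds. Therefore, with $\|F\|=\sup_{y,\theta}|F_y(\theta)|$,
$$\Big|\underline Q_{hu}(F)-\sum_y\underline w_{huy}F_y\Big|\le\|F\|\sum_y(\overline w_{huy}-\underline w_{huy}).\tag{1}$$
The same bound holds with $\overline Q_{hu}$ in place of $\underline Q_{hu}$.

A transition from $x$ to $y$ under $u$ at time $\ell$ yields a gain $g_\ell(x,u,y)$, and there is a terminal gain $g_N(x)$. Each gain is a gamble on $\Theta$. We call the gains *certain* if they do not depend on $\theta$, which is the case treated in [13]. Whenever we construct gains, those left unspecified are zero.

The set $\Pi(h)$ of control laws from $h$ is defined recursively. If $|h|=N$, it contains only the empty law, whose lower and upper values are the terminal gain. Otherwise, a law is a pair $\pi=(u,(\pi_y)_y)$ with $\pi_y\in\Pi(huy)$. If $h$ has length $\ell$ and ends in $x$, the lower value of $\pi$ is
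$$\underline V^\pi=\underline Q_{hu}\big((g_\ell(x,u,y)+\underline V^{\pi_y})_y\big).$$
The upper value $\overline V^\pi$ is defined in the same way with upper bars. These are the marginal extensions of [13], applied to the gain from time $\ell$ onwards. The law $\pi$ *reaches* $h$ and every history reached by some $\pi_y$.

For $\pi,\rho\in\Pi(h)$, the preference order of [13] is
$$\pi>_h\rho\iff\underline P(\underline V^\pi-\overline V^\rho)>0.\tag{2}$$
It is a strict partial order, and we then say that $\pi$ *dominates* $\rho$. The maximal elements are called *optimal*, and form the set $\operatorname{opt}(h)$.

**Definition 2.** The *principle of optimality* holds if, for every $h$ with $|h|<N$ and every $(u,(\pi_y)_y)\in\operatorname{opt}(h)$, we have $\pi_y\in\operatorname{opt}(huy)$ for all $y$.

This is equivalent to the formulation in [13], that a law optimal from time $\ell$ is optimal from time $\ell+1$. Indeed, the controls before time $\ell$ are arbitrary there, and the continuations after different state sequences can be chosen separately.

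*Dynamic programming* computes non-empty sets $D(h)$ backwards in time. For $|h|=N$, let $D(h)=\Pi(h)$. Otherwise, the *candidates* at $h$ are the laws $(u,(\pi_y)_y)$ with $\pi_y\in D(huy)$ for all $y$, and $D(h)$ consists of the candidates that no candidate dominates.

**Definition 3.** Dynamic programming is *sound* if $D(h)\subseteq\operatorname{opt}(h)$ for all $h$.

The first part of the following lemma is the argument of [4].

**Lemma 2.** *The principle of optimality holds if and only if $D(h)=\operatorname{opt}(h)$ for all $h$. If dynamic programming is sound, then $D(h)$ consists exactly of the laws whose continuation is optimal at every history they reach.*

*Proof.* If the principle holds, backward induction shows that every optimal law is a candidate. Every non-optimal law is dominated by an optimal one, since $\Pi(h)$ is finite. So $D(h)=\operatorname{opt}(h)$. The converse follows from the definition of a candidate.

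Under soundness, the elements of $D(h)$ have the stated property by construction. Conversely, a law with that property is a candidate by induction, and no law dominates it. ∎

Our conditions involve the following notion, which places no restriction on the last transition.

**Definition 4.** A linear prevision $\mu$ *knows the dynamics* if, for all $|h|\le N-2$ and all $u,y$, it knows $\underline w_{huy}$ and satisfies $\mu(\overline w_{huy}-\underline w_{huy})=0$.

For such $\mu$ and $h$, inequality (1) gives
$$\mu(\underline Q_{hu}(F))=\sum_y\mu(\underline w_{huy})\,\mu(F_y).\tag{3}$$

## 4 Soundness of Dynamic Programming

A discarded law might be the only one able to dominate some candidate at an earlier time. The next theorem says when this cannot happen.

**Theorem 1 (Soundness).** *Let $N\ge2$. Dynamic programming is sound for all gains, certain or not, if and only if $\underline P$ is the lower envelope of a set of linear previsions each of which is degenerate or knows the dynamics.*

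In particular, under a vacuous prior neither linearity nor positivity is needed for soundness. By Lemma 2, dynamic programming then computes the non-empty set of all laws that are optimal from every time.

*Proof. Sufficiency.* Let $\mathcal S$ be such a set. We show by backward induction that for every $\pi\in\Pi(h)$ there is a $\pi^*\in D(h)$ with
$$\underline P(\underline V^{\pi^*}-\underline V^\pi)\ge0.\tag{4}$$
This is trivial if $|h|=N$. Otherwise, write $\pi=(u,(\pi_y)_y)$ and consider the candidate $\pi'=(u,(\pi^*_y)_y)$. If $|h|=N-1$, then $\pi'=\pi$.

If $|h|\le N-2$, put $f_y=\underline V^{\pi_y^*}-\underline V^{\pi_y}$ and take $\mu\in\mathcal S$, so that $\mu(f_y)\ge0$. When $\mu$ knows the dynamics, (3) gives $\mu(\underline V^{\pi'}-\underline V^\pi)\ge0$. When $\mu$ is degenerate, coherence of $\underline Q_{hu}$ gives
$$\mu(\underline V^{\pi'}-\underline V^\pi)\ge\mu(\min_yf_y)=\min_y\mu(f_y)\ge0.$$
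So $\pi'$ satisfies the inequality in (4). If $\pi'\notin D(h)$, an element of $D(h)$ dominates it, and this element satisfies (4) by superadditivity. The induction is complete.

By (4), every law dominated by $\pi$ is also dominated by the candidate $\pi^*$. Hence no element of $D(h)$ is dominated.

*Necessity.* Fix a history $h$ of length $\ell\le N-2$ ending in $x$, and a control $u$. For $A\subseteq\Theta$ and $B\subseteq\mathcal X$, put
$$w=w_{A,B}=I_A\,\underline Q_{hu}(I_B)+I_{A^c}\,\overline Q_{hu}(I_B).$$
Let $\underline P(f)>0$ and $\delta>0$. Put $e=K(I_A-I_{A^c})$, where $K>\sup|f|$. Both $e$ and $e-f$ are positive on $A$ and negative elsewhere, so
$$\underline Q_{hu}(eI_B)=ew,\qquad\underline Q_{hu}((e-f)I_B)=(e-f)w.$$
Fix a control $\bar u$, and define
$$\begin{aligned}
g_\ell(x,u,z)&=eI_B(z),\\
g_\ell(x,v,z)&=(e-f)w-\delta\qquad(v\ne u),\\
g_{\ell+1}(z,\bar u,\cdot)&=-fI_B(z).
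\end{aligned}$$

At time $\ell+1$, dynamic programming discards $\bar u$ in every state of $B$, and all surviving continuations have value zero. At $h$, the candidates starting with $u$ therefore have lower value $ew$. The other candidates have lower and upper value $(e-f)w-\delta$.

These other candidates are not optimal, because a law that applies $u$ and then $\bar u$ has lower value $(e-f)w$. By soundness, a candidate dominates them, and it must start with $u$. Thus $\underline P(wf+\delta)>0$, and letting $\delta\downarrow0$ gives $\underline P(wf)\ge0$.

Since $w_{A^c,B^c}=1-w_{A,B}$, Lemma 1 shows that every extreme point $\mu$ of $\mathcal M$ knows every $w_{A,B}$. With $B=\{y\}$, it follows that $\mu$ knows $\underline w_{huy}$, $\overline w_{huy}$, and
$$\overline w_{huy}-w_{A,\{y\}}=I_A(\overline w_{huy}-\underline w_{huy})\qquad\text{for all }A.$$
Suppose that $\mu$ does not know the dynamics. Then $d=\mu(\overline w_{huy}-\underline w_{huy})>0$ for some such $h,u,y$. As
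$$\mu\big(|I_A(\overline w_{huy}-\underline w_{huy})-dI_A|\big)=0,$$
$\mu$ knows every $I_A$ and is degenerate. So the extreme points of $\mathcal M$ form a set of the required kind. ∎

## 5 The Principle of Optimality

To find *all* optimal laws, a strict preference after a transition must remain strict before it. This can fail if the transition has lower probability zero, or if imprecision elsewhere hides the advantage.

**Theorem 2 (Principle of Optimality).** *Let $N\ge2$. The principle of optimality holds for all gains, certain or not, if and only if the following three conditions hold:*

- **(C1)** *$\overline P(\overline w_{huy}-\underline w_{huy})=0$ for all $|h|\le N-1$ and all $u,y$.*
- **(C2)** *$\underline P$ is the lower envelope of a set of linear previsions that know the dynamics.*
- **(C3)** *$\underline P(\underline w_{huy})>0$ for all $|h|\le N-2$ and all $u,y$.*

*Condition (C3) is already necessary for the principle to hold for all certain gains.*

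The theorem of [13] follows, because point evaluations know any linear dynamics. Many other priors are now covered as well. For example, let $\theta=(\theta_1,\theta_2)$, with linear dynamics that depend only on $\theta_1$, and gains that depend on both components. Then (C2) holds for
$$\underline P(f)=\inf_{\theta_1\in T}\underline P_{\theta_1}(f(\theta_1,\cdot)),$$
whatever the coherent lower previsions $\underline P_{\theta_1}$ are. So the learning model of [13] can be combined with the arbitrary gain uncertainty of [4].

*Proof. Sufficiency.* Let $\mathcal S$ be the set in (C2). By (C1), (1) and backward induction, $\mu(\overline V^\pi)=\mu(\underline V^\pi)$ for all laws $\pi$ and all $\mu\in\mathcal S$.

Suppose that $\pi=(u,(\pi_z)_z)\in\Pi(h)$ and that $\sigma>_{huy}\pi_y$. Then $|h|\le N-2$. Let $\pi'$ be $\pi$ with $\pi_y$ replaced by $\sigma$. By (3), every $\mu\in\mathcal S$ satisfies
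$$\mu(\underline V^{\pi'}-\overline V^\pi)=\mu(\underline w_{huy})\,\mu(\underline V^\sigma-\overline V^{\pi_y})\ge\underline P(\underline w_{huy})\,\underline P(\underline V^\sigma-\overline V^{\pi_y}).$$
The right-hand side is positive and independent of $\mu$, so $\pi'>_h\pi$.

*Necessity.* Fix a history $h$ of length $\ell\le N-2$ ending in $x$, controls $u,\bar u$, a state $y$, and $\delta>0$. Let $\rho$ apply $u$ at $h$ and $\bar u$ at $huy$.

First let the only non-zero gains be $g_{\ell+1}(y,\bar u,\cdot)=-\delta$. Then $\rho_y$ is not optimal, so $\rho$ is dominated. All lower values are non-positive, and $\overline V^\rho=-\delta\underline w_{huy}$. Hence $\underline P(\underline w_{huy})>0$. This proves (C3), using only certain gains.

Next add the gain $g_\ell(x,u,y)=1$. Again $\rho$ is dominated. Now all lower values at $h$ are at most $\underline w_{huy}$, while $\overline V^\rho\ge\overline w_{huy}-\delta$. Hence $\overline P(\overline w_{huy}-\underline w_{huy})<\delta$, which proves (C1) for $|h|\le N-2$.

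It follows that every degenerate element of $\mathcal M$ knows the dynamics. Lemma 2 and Theorem 1 therefore yield (C2), with some set $\mathcal S$.

It remains to prove (C1) at a history $h'=huz$ of length $N-1$, for a control $v$ and a state $y$. Let $x$ be the last state of $h$, choose $z'\ne z$, and take the gains
$$g_{N-1}(z,v,y)=1,\qquad g_{N-1}(z',\bar u,\cdot)=-\delta,\qquad g_{N-2}(x,u',\cdot)=-1\quad(u'\ne u).$$
All lower values at $h$ are at most $\underline w_{huz}\underline w_{h'vy}$. Consider a law that applies $u$, followed by $v$ in state $z$ and by $\bar u$ in state $z'$. It is dominated, by the principle, and its upper value is at least $\underline w_{huz}\overline w_{h'vy}-\delta$. Letting $\delta\downarrow0$, we obtain
$$\overline P\big(\underline w_{huz}(\overline w_{h'vy}-\underline w_{h'vy})\big)=0.$$
Each $\mu\in\mathcal S$ knows $\underline w_{huz}$, and $\mu(\underline w_{huz})>0$ by (C3). So $\mu(\overline w_{h'vy}-\underline w_{h'vy})=0$, as required. ∎

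## 6 The Converse for Dirichlet and Markov Dynamics

From here on, all gains are certain. Let $\mathcal I=\mathcal X\times\mathcal U\times\mathcal X$. Let $\Theta$ be the compact set of transition matrices $\theta=(\theta_i)_{i\in\mathcal I}$, so that $\theta_{xuy}\ge0$ and $\sum_y\theta_{xuy}=1$. Write $\Theta^\circ$ for the matrices with all entries positive.

Let $n_{xuy}(h)$ count the transitions from $x$ to $y$ under $u$ in $h$, and put $n_{xu}(h)=\sum_yn_{xuy}(h)$. The dynamics are linear, so we drop the bars. For $h$ ending in $x$, they are given by
$$w_{huy}(\theta)=\frac{s\theta_{xuy}+n_{xuy}(h)}{s+n_{xu}(h)}.\tag{5}$$
For $0<s<\infty$ this is the Dirichlet learning model of [13]. We also allow $s=\infty$, meaning $w_{huy}(\theta)=\theta_{xuy}$. This is a Markov decision process with a fixed unknown transition matrix.

**Theorem 3.** *Fix $0<s\le\infty$, and let $\underline P$ be any coherent lower prevision on $\Theta$. Under the dynamics (5), the following statements are equivalent:*

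- *The principle of optimality holds for every horizon and all certain gains.*
- *There is a non-empty compact set $T\subseteq\Theta^\circ$ such that $\underline P(f)=\min_Tf$ for every continuous gamble $f$.*

All values are polynomials in $\theta$, so only continuous gambles matter. The second statement therefore implies the first by Theorem 2.

For the converse, let $\mathcal K$ be the set of Borel probability measures that dominate $\underline P$ on continuous gambles. It is convex and weakly compact. By the Riesz representation theorem, $\underline P(f)=\min_{\mu\in\mathcal K}\mu(f)$ for continuous $f$. Lemma 1 and its proof remain valid with $\mathcal K$ in place of $\mathcal M$ and with continuous gambles throughout. Writing $\delta_\theta$ for the point mass at $\theta$, we define the compact set
$$T=\{\theta:\delta_\theta\in\mathcal K\}.$$

### 6.1 Posterior Optimal Laws

Call $\pi\in\Pi(h)$ *$\nu$-optimal* if it maximises $\nu(V^\pi)$. If $h'$ extends $h$, its *likelihood* $W_{h,h'}$ is the product of the probabilities (5) along the transitions from $h$ to $h'$. When $\mu(W_{h,h'})>0$, the corresponding *posterior* of $\mu$ is
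$$\nu(f)=\mu(W_{h,h'}f)/\mu(W_{h,h'}).$$

**Lemma 3.** *Assume the first statement of Theorem 3, and let $\nu$ be the posterior of some $\mu\in\mathcal K$ from $h$ to $h'$. For every horizon $N\ge|h'|$ and all certain gains, every $\nu$-optimal law in $\Pi(h')$ belongs to $\operatorname{opt}(h')$.*

*Proof.* The gains before time $|h'|$ do not affect the claim, so we may redefine them. Let $B$ bound the absolute total gain from time $|h'|$ onwards. At each time $|h|\le t<|h'|$, assign gain $0$ to the control that $h'$ uses at time $t$, and gain $-2B$ to every other control.

From a first departure from these controls, the remaining value is at most $-B$. Without a departure it is at least $-B$. So some $\mu$-optimal law in $\Pi(h)$ never departs, and reaches $h'$.

The continuation $\sigma$ of this law at $h'$ contributes $\mu(W_{h,h'})\nu(V^\sigma)$ to its $\mu$-expected value. We may therefore take $\sigma$ to be any given $\nu$-optimal law. A $\mu$-optimal law lies in $\operatorname{opt}(h)$, because $\mu\in\mathcal K$. Repeated use of the principle gives $\sigma\in\operatorname{opt}(h')$. ∎

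### 6.2 Dirichlet Dynamics

The main step is to detect any measure outside $\mathcal K$ with certain gains. We offer finitely many bets on transitions, each priced for one long history. Taking a bet changes the control, and hence the value of later bets. To make this interference negligible, we give the histories different entropy rates.

**Lemma 4.** *Let $s<\infty$, and let $h$ be a history with $n_i(h)\ge1$ for all $i\in\mathcal I$. For every Borel probability measure $\nu\notin\mathcal K$, there are a horizon and certain gains for which some $\nu$-optimal law in $\Pi(h)$ is not in $\operatorname{opt}(h)$.*

*Proof. Step 1: separating gambles.* For $p\in\Theta^\circ$, define the positive continuous gambles
$$\gamma(\theta)=\prod_i\frac1{\Gamma(s\theta_i+n_i(h))},\qquad L_p(\theta)=\gamma(\theta)\prod_ip_i^{s\theta_i}.$$
Let $\Phi$ be the set of gambles $L_p\cdot(\theta_i-b)$, with $p\in\Theta^\circ$, $i\in\mathcal I$ and $b\in\mathbb R$, that have $\nu$-expectation zero. For each $p$ and $i$ there is exactly one such $b$.

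We claim that $\nu$ is the only probability measure $\mu$ that vanishes on $\Phi$. For $\tau\in\mathbb R^{\mathcal I}$, put
$$Z_\mu(\tau)=\mu(\gamma e^{s\tau\cdot\theta}),\qquad p_{xuy}=\frac{e^{\tau_{xuy}}}{\sum_ze^{\tau_{xuz}}}.$$
The rows of $\theta$ sum to one, so $L_p$ is a constant multiple of $\gamma e^{s\tau\cdot\theta}$. Thus
$$\partial_i\log Z_\mu(\tau)=s\,\mu(L_p\theta_i)/\mu(L_p).$$
If $\mu$ vanishes on $\Phi$, then $\log Z_\mu$ and $\log Z_\nu$ have the same gradient everywhere. By uniqueness of Laplace transforms, the measures $\gamma\,d\mu$ and $\gamma\,d\nu$ are proportional. Hence $\mu=\nu$.

As $\mathcal K$ is compact and does not contain $\nu$, there are $\varphi_1,\dots,\varphi_m\in\Phi$ on which no element of $\mathcal K$ vanishes simultaneously. Separating the origin from the compact convex set $\{(\mu(\varphi_j))_j:\mu\in\mathcal K\}$ gives numbers $c_j$ with $\underline P(\sum_jc_j\varphi_j)>0$.

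Drop the terms with $c_j=0$, and move the constant $b$ in each remaining $\varphi_j$ slightly in the direction of the sign of $c_j$. We obtain gambles
$$\psi_j=c_jL_{p^j}\cdot(\theta_{i_j}-b_j),\qquad i_j=(x^j,u^j,y^j),$$
such that
$$\nu(\psi_j)<0\quad(1\le j\le m),\qquad\underline P\Big(\sum_j\psi_j\Big)>0.\tag{6}$$

*Step 2: distinct entropy rates.* For $p\in\Theta^\circ$, let $\lambda^u$ be the stationary distribution of the matrix $(p_{xuy})_{x,y}$. Put
$$q_{xuy}(p)=\lambda^u_x\,p_{xuy}>0,\qquad H(p)=-\sum_iq_i(p)\log p_i.$$
The function $H$ is real analytic on the connected set $\Theta^\circ$. It is not constant, since only the uniform matrix attains the value $|\mathcal U|\log|\mathcal X|$. So it is not constant on any non-empty open subset. The inequalities (6) survive small changes of the $p^j$. After such changes and a relabelling, we may assume that
$$H(p^1)>H(p^2)>\dots>H(p^m).\tag{7}$$

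*Step 3: histories.* Let $n$ be a large integer; all limits below are for $n\to\infty$. Put $t_j=|h|+n|\mathcal U|+j$ for $0\le j\le m$, and $N=t_m+1$.

We fix a *default control* for each time from $|h|$ onwards. First, each element of $\mathcal U$ is used for a block of $n$ steps. At time $t_0$ the default is arbitrary. At time $t_j$, for $j\ge1$, it differs from $u^j$.

For $1\le j\le m$, choose an extension $h_j$ of $h$, of length $t_j$ and using the default controls, such that:

- its state at time $t_k$ differs from $x^k$ for $1\le k<j$, and its last state is $x^j$;
- $n_i(h_j)/n\to q_i(p^j)$ for every $i$.

Such histories exist. By the ergodic theorem, for each $u$ there is an infinite state sequence in which every pair $xy$ has limiting frequency $q_{xuy}(p^j)$. Use its first $n$ terms in the block of $u$. The junctions between blocks and the last $j$ steps change the counts by bounded amounts. The first property ensures that no $h_j$ extends another.

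Write $n_i$ and $n_{xu}$ for the counts of $h_j$. By (5), the likelihood $W_j=W_{h,h_j}$ is
$$W_j(\theta)=\gamma(\theta)\prod_i\Gamma(s\theta_i+n_i)\prod_{x,u}\frac{\Gamma(s+n_{xu}(h))}{\Gamma(s+n_{xu})}.$$
Define the number
$$\kappa_j=\prod_i\Gamma(n_i)\prod_{x,u}\frac{n_{xu}^s\,\Gamma(s+n_{xu}(h))}{\Gamma(s+n_{xu})}.$$
We have $\Gamma(n_i+z)/(\Gamma(n_i)n_i^z)\to1$ uniformly in $z\in[0,s]$, and $n_{xuy}/n_{xu}\to p^j_{xuy}$. Together with $\sum_y\theta_{xuy}=1$ and Stirling's formula, this gives
$$W_j/\kappa_j\to L_{p^j}\ \text{ uniformly on }\Theta,\qquad\log\kappa_j=-nH(p^j)+o(n).\tag{8}$$

*Step 4: gains.* Put
$$d_j=s+n_{x^ju^j}(h_j),\qquad S_j=\frac{|c_j|d_j}{s\kappa_j},\qquad r_j=\frac{sb_j+n_{i_j}(h_j)}{d_j}.$$
Since $r_j\to p^j_{i_j}$, we have $0<r_j<1$ for large $n$.

Default controls have gain zero. Applying $u^j$ in state $x^j$ at time $t_j$ is called *bet $j$*, and has gain
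$$g_{t_j}(x^j,u^j,y)=S_j\big(I_{\{y^j\}}(y)-r_j\big).$$
Every other choice of control from time $|h|$ onwards is *penalised*, with gain $-1-\sum_jS_j$. All these gains are certain, and depend only on the time and the current transition. At $h_j$, the expected gain of bet $j$ given $\theta$ is
$$S_j(w_{h_ju^jy^j}-r_j)=\frac{|c_j|}{\kappa_j}(\theta_{i_j}-b_j).\tag{9}$$

*Step 5: domination.* Let $\beta\in\Pi(h)$ be $\nu$-optimal. Every extension of $h$ has strictly positive likelihood, since all counts of $h$ are positive. A continuation starting with a penalised control has value at most $-1$, while the defaults have value zero. So $\beta$ never uses a penalised control. No bet is available along $h_j$ before time $t_j$, so $\beta$ reaches every $h_j$.

Reverse the decision of $\beta$ at $h_j$: decline bet $j$ if $\beta$ takes it, and take it otherwise. In either case, use only default controls afterwards. Let $\Delta_j$ be the resulting change in the value at $h$.

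By (8) and (9), reversing bet $j$ contributes $\pm\psi_j+o(1)$ to $\Delta_j$, uniformly on $\Theta$. Dropping the later bets contributes, in absolute value, at most
$$W_j\sum_{k>j}S_k=O\Big(n\sum_{k>j}\kappa_j/\kappa_k\Big),$$
which tends to zero by (7) and (8). Hence $\Delta_j=\pm\psi_j+o(1)$, with a sign that may depend on $n$.

As $\beta$ is $\nu$-optimal, $\nu(\Delta_j)\le0$. Since $\nu(\psi_j)<0$, the sign is $+$ for all large $n$.

Let $\alpha$ result from making all $m$ changes. They take place in disjoint subtrees, so
$$V^\alpha-V^\beta=\sum_j\Delta_j\longrightarrow\sum_j\psi_j$$
uniformly. By (6), $\alpha>_h\beta$ for large $n$. ∎

*Proof of Theorem 3 for $s<\infty$.* Assume the first statement. Fix $x$ and $u$, and choose a history $h$ that ends in $x$ and has all counts positive. By Lemmas 3 and 4, for every $y$ the posterior of any $\mu\in\mathcal K$ from $h$ to $huy$ lies in $\mathcal K$.

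Thus, for continuous $f$, $\underline P(f)>0$ implies $\underline P(w_{huy}f)\ge0$ for all $y$. Summing over the other states also gives $\underline P((1-w_{huy})f)\ge0$. By Lemma 1, every extreme point of $\mathcal K$ knows $w_{huy}$, and therefore knows $\theta_{xuy}$.

This holds for all coordinates, so every extreme point is a point mass. Hence $\underline P(f)=\min_Tf$ for continuous $f$. Finally, (C3) at histories of length zero gives $\underline P(\theta_i)>0$ for all $i$, so $T\subseteq\Theta^\circ$. ∎

### 6.3 Markov Dynamics

For $s=\infty$ the parameter itself can be learned, and it suffices to detect measures near a point mass. We use a law that first estimates and then bets. A similar device appears, for scalar criteria, in [2, Lemma 4.8]. Write $\Theta_\varepsilon=\{\theta:\theta_i\ge\varepsilon\text{ for all }i\}$.

**Lemma 5.** *Let $s=\infty$ and $\varepsilon>0$, and suppose that every element of $\mathcal K$ is concentrated on $\Theta_\varepsilon$. Let $\theta^*\in\Theta_\varepsilon\setminus T$. Then $\delta_{\theta^*}$ has a weak neighbourhood $O$ with the following property. For every history $h$ and every $\nu\in O$, there are a horizon and certain gains for which some $\nu$-optimal law in $\Pi(h)$ is not in $\operatorname{opt}(h)$.*

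*Proof.* After $h$, allow $n\ge1$ steps without gain, in which the default controls cycle through $\mathcal U$. Then add one step for each $i=(x,u,y)\in\mathcal I$ and each sign $\sigma=\pm1$. In that step, applying $u$ in state $x$ is a bet with gain $\sigma(I_{\{y\}}-\theta^*_i)$, and the default control differs from $u$. The law $\beta$ that always uses the defaults has value zero.

Let $\hat\theta_{xuy}=n_{xuy}/\max(n_{xu},1)$, counting only the first $n$ steps after $h$. Under $\theta\in\Theta_\varepsilon$, the difference $n_{xuy}-\theta_{xuy}n_{xu}$ is a sum of $n$ martingale differences bounded by one. Also, $n_{xu}$ stochastically dominates a binomial variable with parameters $\lfloor n/|\mathcal U|\rfloor-1$ and $\varepsilon$. By Chebyshev's inequality, $E_\theta\|\hat\theta-\theta\|_1\to0$, uniformly in $\theta\in\Theta_\varepsilon$ and in the starting state.

Let $\alpha$ take bet $(i,\sigma)$ when it is available and $\hat d=\sigma(\hat\theta_i-\theta_i^*)>0$, and use the default otherwise. With $d=\sigma(\theta_i-\theta^*_i)$, we have
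$$d\,I_{\{\hat d>0\}}\ge\max(d,0)-|\hat\theta_i-\theta_i|.$$
Each bet is available with probability at least $\varepsilon$. Summing over the bets,
$$V^\alpha(\theta)\ge\varepsilon\|\theta-\theta^*\|_1-2E_\theta\|\hat\theta-\theta\|_1\qquad(\theta\in\Theta_\varepsilon).$$
Since $\mathcal K$ is compact and does not contain $\delta_{\theta^*}$, we have $\underline P(\|\theta-\theta^*\|_1)>0$. So we can fix $n$ such that $\underline P(V^\alpha)>0$ for every starting state.

Now charge a positive fee for each non-default control, small enough that $\alpha$ still dominates $\beta$. Under $\theta^*$, all bets are fair before the fee, and all state sequences have positive probability. So every law other than $\beta$ has negative value at $\theta^*$. The values are continuous and depend on $h$ only through its last state, and there are finitely many laws. Hence $\beta$ is $\nu$-optimal for all $\nu$ in a neighbourhood of $\delta_{\theta^*}$ that does not depend on $h$. ∎

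*Proof of Theorem 3 for $s=\infty$.* Assume the first statement. By (C3), $\varepsilon=\min_i\underline P(\theta_i)>0$.

Let $\nu$ be a posterior of some $\mu\in\mathcal K$ at a history $h'$ ending in $x$. Consider one further step in which $u$ has gain $I_{\{y\}}-b$, where $b<\varepsilon$, and the other controls have gain zero. Only $u$ is optimal, so Lemma 3 gives $\nu(\theta_{xuy})>b$. Therefore
$$\nu(\theta_{xuy})\ge\varepsilon\qquad\text{for all }u,y.\tag{10}$$

We now use Doob's consistency argument [5]. Draw $\theta^*$ from $\mu$, and run the system under $\theta^*$ from a fixed state, with independent uniformly distributed controls. Let $\nu_t$ be the posterior after $t$ steps.

By (10), given the past and the current control, each next state has probability at least $\varepsilon$. So almost surely every pair $(x,u)$ occurs infinitely often. By the strong law of large numbers, the empirical transition frequencies then converge to $\theta^*$. Thus $\theta^*$ is almost surely a function of the trajectory. Martingale convergence, applied to a countable dense set of continuous gambles, gives $\nu_t\to\delta_{\theta^*}$ weakly, almost surely.

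Every state recurs, so (10) yields $\theta^*\in\Theta_\varepsilon$ almost surely. Hence every $\mu\in\mathcal K$ is concentrated on $\Theta_\varepsilon$, and in particular $T\subseteq\Theta_\varepsilon$. If $\theta^*\notin T$, then Lemma 5, applied to $\nu_t$ for large $t$, contradicts Lemma 3. So $\mu(T)=1$ for every $\mu\in\mathcal K$. As $\mathcal K$ contains all point masses on $T$, we conclude that $\underline P(f)=\min_Tf$ for continuous $f$. ∎

## 7 Discussion and Conclusions

The three assumptions of [13] play different roles. A vacuous prior alone guarantees that dynamic programming returns only optimal laws. This covers non-linear transition models, and also the imprecise Dirichlet model without a positive lower bound on the hyper-parameters. Linearity and positivity, in the forms (C1) and (C3), are what is further needed to find every optimal law for all gains. For the Dirichlet model with certain gains, demanding the principle at all horizons leaves only the preference orders that [13] already covers.

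Two limits of the converse results should be noted. First, (C2) is not necessary for certain gains under arbitrary dynamics. Suppose that $\theta$ lists a positive transition matrix for each time, and that $\underline P$ is a finitely supported product measure with non-degenerate factors. Then (2) compares expected gains in the process with averaged matrices, so the principle holds although (C2) fails. We do not characterise the principle for certain gains beyond the dynamics (5).

Second, no single horizon suffices in Theorem 3. Let $0<\varepsilon<1/|\mathcal X|$, and let $\mu$ be a non-atomic probability measure on $\Theta_\varepsilon$. By Carathéodory's theorem, its moments up to degree $N$ are those of a probability measure on a finite set $T\subseteq\Theta_\varepsilon$. A prior equal to $\min\{\mu(f),\min_Tf\}$ on continuous gambles is not vacuous on them. Yet it agrees with $\min_T f$ on polynomials of degree at most $N$, so it satisfies the principle for all certain gains at horizon $N$.

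All three theorems concern the order (2), in which learning takes place inside the transition models and the prior stays fixed. They do not exclude dynamic programming with other priors that are updated after each observation, as in [9, 10].
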